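\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\La}{\left\langle}
\newcommand{\Ra}{\right\rangle}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bb}{{\mathbf b}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the learning curve of\\ independent component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Urbanczik's cavity formula for the largest empirical contrast in independent
component analysis is proved for contrast functions of any super-quadratic
power growth, uniformly in the overlap with the source. The proof combines a
Gaussian comparison, an inequality for a single pattern and the law of large
numbers. The first order transition in the learning curve follows.
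\end{abstract}

Independent component analysis (ICA) looks for the directions in which a high
dimensional signal is least Gaussian \cite{Com94,Hyv01}. In practice one
averages a contrast function, such as $x^3$ or $x^4$, over the projections of
$P$ training patterns and maximizes this average. If the dimension $N$ is
large, the maximizer may have nothing to do with the sources. A direction
parallel to one pattern gives that pattern a projection, or field, of order
$\sqrt N$, and this one term can outweigh the signal in all the others.

Urbanczik \cite{Urb03} made this competition quantitative. For a contrast
function growing like $x^{2+k}$ he found that learning takes place on the scale
$P=\alpha N^{1+k/2}$, obtained a closed formula for the best contrast at a
given overlap with the source, and deduced a first order transition. His
derivation adapts the cavity method to the large deviations of the fields, and
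it rests on the weak correlation assumptions of that method.

Most rigorous results on this scale leave the constants open. Uniform bounds
for empirical moments have been obtained by chaining \cite{Gue07,AlG25}, and in
a related ICA model Auddy and Yuan \cite{Aud23} showed that maximizing the
kurtosis succeeds for $P\gg N^2$ and fails for $P\ll N^2$. The closest result I
know is due to Pellegrino and Teixeira \cite[Section 7]{Pel26}, who find the
exact limit of the largest empirical absolute moment of random unit vectors. Up
to the normalization of the patterns, this is Urbanczik's formula for the
contrast $|x|^{2+k}$ at zero overlap. They truncate the fields and show that
the truncated moment concentrates uniformly on the sphere, which leaves the
large fields to be controlled separately.

This Letter proves the general formula without splitting the fields into large
and small ones, and without any concentration inequality or covering number.
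The idea is that optimizing the direction can do no better than moving a vector
of $P$ independent Gaussian fields by a Euclidean distance of about $\sqrt N$.
An inequality in one variable shows that this whole distance is best spent on a
single field, and aligning with a pattern does just that.

I use the model and the notation of \cite{Urb03}. Pattern $\mu$ consists of a
copy $\gamma^\mu$ of the non-Gaussian source $\gamma$ and a standard Gaussian
vector $\xi^\mu\in\R^N$, all of these being independent. For an overlap
$r\in[-1,1]$ write $s=\sqrt{1-r^2}$ and
\[
C_r(J)=\frac1P\sum_{\mu=1}^P g(r\gamma^\mu+sJ^T\xi^\mu)\,,\qquad
C_r=\max_{|J|=1}C_r(J)\,.
\]
Here $|\cdot|$ is the Euclidean norm. Further, $[\xi]=\xi/|\xi|$, angular
brackets denote expectations, and $y$ is a standard Gaussian independent of
$\gamma$. Let $p=2+k>2$, let $\La|\gamma|^p\Ra<\infty$, and let $g$ be a
continuous function with
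\begin{equation}
\lim_{x\to\infty}\frac{g(x)}{x^p}=1\,,\qquad
\limsup_{x\to-\infty}\frac{g(x)}{|x|^p}\le1\,,\qquad
|g(x)|\le K(1+|x|^p)\,.
\label{hyp}
\end{equation}
The letter $K$ stands for constants which do not depend on $N$ and may change
from line to line. Every monic polynomial of degree $p\ge3$ satisfies
(\ref{hyp}). Only the first of these conditions is written out in
\cite{Urb03}, and I return to the other assumptions after the proof.

\medskip\noindent
{\bf Theorem.} {\em Let $N\to\infty$ with $P/N^{p/2}\to\alpha\in(0,\infty]$,
and set
\begin{equation}
c(r)=\frac{(1-r^2)^{p/2}}{\alpha}+m(r)\,,\qquad
m(r)=\La g\big(r\gamma+\sqrt{1-r^2}\,y\big)\Ra .
\label{final}
\end{equation}
Then $\max_r|C_r-c(r)|\to0$ in probability. The same holds with
$C_r([\xi^1])$ in place of $C_r$.}
\medskip

The only result I quote without proof is the law of large numbers with a
parameter \cite[Theorem 2]{Jen69}. It says that if $f(r,z)$ is continuous, $r$
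ranges over a compact interval and $\La\max_r|f(r,Z)|\Ra<\infty$, then the
averages of $f(r,\cdot)$ over independent copies of the random vector $Z$
converge almost surely to $\La f(r,Z)\Ra$, uniformly in $r$. So $m$ is
continuous and, for independent copies $(\gamma^\mu,y^\mu)$ of $(\gamma,y)$,
\begin{equation}
\eta_P=\max_r\Big|\frac1P\sum_{\mu=1}^P g(r\gamma^\mu+sy^\mu)-m(r)\Big|
\longrightarrow0\,.
\label{lln}
\end{equation}
The dimension $N$ plays no part in this statement.

The first step removes the maximization over $J$. Let $\Xi$ be the $P$ by $N$
matrix with rows $\xi^\mu$, and let $\by\in\R^P$ and $h\in\R^N$ be standard
Gaussian vectors, independent of each other and of the patterns. {\em For every
continuous $F:\R^P\to\R$ and every real $\tau$,}
\begin{equation}
\Pr\Big(\max_{|J|=1}F(\Xi J)\ge\tau\Big)\le
2\Pr\Big(\max_{|\bu|\le|h|}F(\by+\bu)\ge\tau\Big).
\label{comp}
\end{equation}
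This is a form of Gordon's comparison inequality \cite{Gor85,Thr14}. The same
geometry appears in the work of Montanari and Zhou \cite{Mon22} on the
Wasserstein radius of the projections of Gaussian data, where $P$ is
proportional to $N$. I include the standard proof by interpolation, which goes
back to Kahane \cite{Kah86}.

Take a nonempty compact set $B\subset\R^P$ and one more independent standard
Gaussian $w$. For $i=(J,\bb)$ with $|J|=1$, $\bb\in B$, and for unit vectors
$\bv\in\R^P$, put
\[
X_{i\bv}=\bv^T(\Xi J-\bb)+w\,,\qquad Y_{i\bv}=\bv^T(\by-\bb)+h^TJ\,.
\]
These independent Gaussian arrays have the same mean $M$. The covariance of $X$
minus that of $Y$ is
\[
D_{i\bv,i'\bv'}=(1-\bv^T\bv')(1-J^TJ')\,,
\]
which is nonnegative and vanishes for $i=i'$. Restrict $i$ and $\bv$ to finite
sets for the moment, and let
$\Phi(x)=\prod_i\big(1-\prod_\bv\chi(x_{i\bv})\big)$, where $\chi$ is smooth,
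nonincreasing, equal to $1$ on $(-\infty,\sigma]$ and equal to $0$ on
$[\sigma+\epsilon,\infty)$. The $i$-th factor of $\Phi$ is a nonnegative,
nondecreasing function of the $i$-th row of $x$. Hence
$\partial_{i\bv}\partial_{i'\bv'}\Phi\ge0$ for $i\ne i'$. With
$Z_\theta=M+\sqrt\theta\,(X-M)+\sqrt{1-\theta}\,(Y-M)$, Gaussian integration by
parts gives
\[
\frac{\rm d}{{\rm d}\theta}\La\Phi(Z_\theta)\Ra=
\frac12\sum_{i,\bv,i',\bv'}D_{i\bv,i'\bv'}
\La\partial_{i\bv}\partial_{i'\bv'}\Phi(Z_\theta)\Ra\ge0\,,
\]
so that $\La\Phi(X)\Ra\ge\La\Phi(Y)\Ra$. As $\epsilon\to0$, $\Phi(x)$ tends to
the indicator of $\min_i\max_\bv x_{i\bv}>\sigma$. Since $\sigma$ is arbitrary,
$\min_i\max_\bv X_{i\bv}$ is stochastically at least as large as
$\min_i\max_\bv Y_{i\bv}$. This carries over to the full compact index sets,
because the arrays are continuous in their indices and stochastic order is
preserved under limits. There the two quantities are
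$\min_J\dist(\Xi J,B)+w$ and $\dist(\by,B)-|h|$. As $w\le0$ with probability
one half, independently of $\Xi$,
\[
\tfrac12\Pr(\Xi J\in B\mbox{ for some unit }J)
\le\Pr\Big(\min_J\dist(\Xi J,B)+w\le0\Big)
\le\Pr\big(\dist(\by,B)\le|h|\big).
\]
Choosing $B=\{\bx:F(\bx)\ge\tau,\ |\bx|\le n\}$ and letting $n\to\infty$ proves
(\ref{comp}). (If all these sets are empty, there is nothing to prove.)

The second step bounds what a single pattern gains when its field is shifted
from $z$ to $z+t$. It adds a quadratic penalty, as in a Moreau envelope, to an
elementary inequality familiar from the Br\'ezis--Lieb lemma \cite{Bre83}. Fix
$a>1$ and, for $\lambda>0$ and $R\ge0$, define
\begin{equation}
\Delta_\lambda(R)=\sup_{|z|\le R,\ t\in\R}
\big\{g(z+t)-g(z)-a|t|^p-\lambda t^2\big\}\,.
\label{gain}
\end{equation}
This is nondecreasing in $R$, and the choice $t=0$ shows that it is
nonnegative. I claim that
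\begin{equation}
\lim_{\lambda\to\infty}\La\Delta_\lambda(|\gamma|+|y|)\Ra=0\,.
\label{small}
\end{equation}
Indeed, $g(x)\le\sqrt a\,|x|^p+K$ by (\ref{hyp}). Also
$|z+t|^p\le\sqrt a\,|t|^p+K|z|^p$, as one sees by treating
$|z|\le(a^{1/(2p)}-1)|t|$ and the opposite case separately. So the expression
in braces is at most $K(1+R^p)-\lambda t^2$, where $K$ depends on $a$ but not
on $\lambda$. This shows that $\Delta_\lambda(R)\le K(1+R^p)$, and that only
shifts with $t^2\le K(1+R^p)/\lambda$ matter in the supremum. Since $g$ is
uniformly continuous on compact intervals, $\Delta_\lambda(R)\to0$ for each
$R$, and dominated convergence gives (\ref{small}).

The upper bound on $C_r$ now follows by summing over the patterns. Condition on
the $\gamma^\mu$ and use (\ref{comp}) for the continuous function
\[
F(\bx)=\max_r\Big\{\frac1P\sum_{\mu=1}^P g(r\gamma^\mu+sx^\mu)-c(r)\Big\},
\]
for which $\max_JF(\Xi J)=\max_r\{C_r-c(r)\}$. To bound $F(\by+\bu)$, apply
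(\ref{gain}) with $z=r\gamma^\mu+sy^\mu$, $t=su^\mu$ and
$R=|\gamma^\mu|+|y^\mu|$. Since $\sum_\mu|u^\mu|^p\le|\bu|^p$ and $s\le1$, the
result is
\begin{equation}
\max_{|\bu|\le|h|}F(\by+\bu)\le
\eta_P+\Big|\frac{a|h|^p}{P}-\frac1\alpha\Big|+\frac{\lambda|h|^2}{P}
+\frac1P\sum_{\mu=1}^P\Delta_\lambda(|\gamma^\mu|+|y^\mu|)\,.
\label{upper}
\end{equation}
Now $|h|^2/N\to1$ in probability, so $|h|^p/P\to1/\alpha$ and, because $p>2$,
$|h|^2/P\to0$. The right hand side of (\ref{upper}) therefore converges in
probability to
\[
\frac{a-1}{\alpha}+\La\Delta_\lambda(|\gamma|+|y|)\Ra .
\]
By (\ref{small}) this is less than any given $\tau>0$ if we first take $a$
close to $1$ and then $\lambda$ large. Averaging (\ref{comp}) over the
$\gamma^\mu$, we obtain $\Pr(\max_r\{C_r-c(r)\}\ge\tau)\to0$.

For the lower bound take $J=[\xi^1]$, the choice singled out in \cite{Urb03}.
Given $\xi^1$, the pairs $(\gamma^\mu,J^T\xi^\mu)$ with $\mu\ge2$ are
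independent copies of $(\gamma,y)$. By (\ref{lln}) their contribution to
$C_r(J)$ tends to $m(r)$. The first pattern has the field
$x=r\gamma^1+s|\xi^1|$, so $x/\sqrt N\to s$ and $x_+^p/P\to s^p/\alpha$, where
$x_+=\max\{x,0\}$. All these limits hold in probability, uniformly in $r$.
Since $x\ge-|\gamma^1|$, for each $\epsilon>0$ the conditions (\ref{hyp}) give
a $K$ with
\[
g(x)\ge(1-\epsilon)\,x_+^p-K(1+|\gamma^1|^p)\,.
\]
The last term vanishes after division by $P$, and $\epsilon$ is arbitrary. Thus
$\Pr(\max_r\{c(r)-C_r([\xi^1])\}\ge\tau)\to0$ for every $\tau>0$. As
$C_r([\xi^1])\le C_r$, the theorem is proved.\footnote{The convergence of
$\max_r|C_r-c(r)|$ also holds in mean, so (\ref{final}) gives the quenched
average as well. Indeed,
$\max_r|C_r|\le K(1+P^{-1}\sum_\mu|\gamma^\mu|^p+W)$ with
$W=\max_JP^{-1}\sum_\mu|J^T\xi^\mu|^p$. The averages of the $|\gamma^\mu|^p$
are uniformly integrable. So is $W$, since by (\ref{comp}) its second moment is
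at most twice that of $2^pP^{-1}(\sum_\mu|y^\mu|^p+|h|^p)$, which is bounded.}
\hfill$\square$

\medskip
The learning curve can be read off because the convergence is uniform. Let
$\hat r$ be the overlap of any weight vector $(r,sJ)$ which maximizes the
empirical contrast on the unit sphere of $\R^{N+1}$. Then
$c(\hat r)\ge\max_rc(r)-2\max_r|C_r-c(r)|$, so $\hat r$ approaches the set of
maximizers of $c$ in probability. Suppose that $\gamma$ has zero mean and unit
variance, and that $g(x)=x^p$ with $p=3$ or $p=4$. Expanding the power gives
\[
c(r)=m(0)+\kappa r^p+s^p/\alpha\,,
\]
where $\kappa=\La\gamma^3\Ra$ for $p=3$ and $\kappa=\La\gamma^4\Ra-3$ for
$p=4$. As in \cite{Urb03}, let $\kappa>0$. Since $|r|^p+s^p<1$ unless $r=0$ or
$r=\pm1$, the maximum lies at one of these points. Hence $\hat r\to0$ for
$\alpha<\alpha_c=1/\kappa$, and $|\hat r|\to1$ for $\alpha>\alpha_c$.

The poorly generalizing state remains metastable for every finite $\alpha$.
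Since $c(r)=c(0)-pr^2/(2\alpha)+O(|r|^3)$, the origin is the only maximizer of
$c$ on some interval $|r|\le\delta$. By the argument just given, the best
weight vector in the band $|r|\le\delta$ has an overlap tending to zero. With
probability tending to one it is therefore a local maximum on the whole sphere,
and every path from it to $r=\pm1$ must cross a barrier of order one in the
contrast. The theorem concerns the maxima themselves, and I make no claim about
the search algorithms which were tested numerically in \cite{Urb03}.

It remains to comment on the assumptions which are implicit in \cite{Urb03}.
Without $\La|\gamma|^p\Ra<\infty$, one of $g(\gamma)$ and $g(-\gamma)$ is not
integrable. The second condition in (\ref{hyp}) cannot be dropped either: if
$g(x)\sim2|x|^p$ for $x\to-\infty$, then $J=-[\xi^1]$ achieves
$m(r)+2s^p/\alpha$. The third condition only limits how negative $g$ can be,
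and for fixed $r$ it is not needed if $m(r)=-\infty$ is allowed. The upper
bound then follows by applying the theorem to $\max\{g,-n\}$ and letting
$n\to\infty$, while the lower bound uses only the ordinary law of large numbers
and the limit of $g(x)/x^p$ at $+\infty$. Finally, some regularity of $g$ is
necessary, but for fixed $r$ jumps do no harm.\footnote{For $|r|=1$ the formula
is the law of large numbers, so let $|r|<1$ and read $C_r$ as a supremum.
Suppose $g$ satisfies (\ref{hyp}) and is continuous almost everywhere. The
upper and lower $n$-Lipschitz envelopes of the bounded function
$g(x)/(1+|x|^p)$, multiplied by $1+|x|^p$, satisfy (\ref{hyp}), enclose $g$ and
converge to it almost everywhere. As $r\gamma+sy$ has a density, the theorem
and dominated convergence give $C_r\to c(r)$. On the other hand, adding to a
continuous $g$ the indicator of a dense $G_\delta$ null set leaves $c(r)$
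unchanged but, by Baire's theorem, raises $C_r$ by one when $N\ge2$.}

The proof also shows why the answer is so simple. In (\ref{comp}) the vector
$\by$ plays the role of the cavity fields and $\bu$ that of their reaction to
learning. The cavity method has to find the distribution of this reaction, far
into its tail, whereas the comparison only needs a bound on its length. In
(\ref{upper}), the gain from spreading the reaction over many patterns is
covered by the last two terms, and these can be made small because $N/P\to0$.
For $p=2$, which is principal component analysis, $P$ is proportional to $N$
and this gain survives. For every $p>2$ only the contribution of a single
pattern is left.

\end{document}
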